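\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\sloppy
\allowdisplaybreaks

\title{The Reliability Function of Binary Locally Repairable Codes above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally repairable code (LRC) with locality $r$, each coordinate of a codeword is a function of at most $r$ others. Upper bounds for binary LRCs often require linear repair, and they weaken when the repair groups overlap. In this paper we determine the optimal error exponent of binary LRCs on the binary symmetric channel, for every locality, every crossover probability, and every rate above the critical rate. We assume neither linearity nor disjoint repair groups. For $r\ge2$ and crossover probability at least $0.04$, our upper bound holds at all positive rates and is attained by list decoding with large enough lists. We also show that in these ranges, when the exponent is positive, an optimal code must have all but $o(n)$ of its coordinates in disjoint parity checks of length $r+1$.
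\end{abstract}

\section{Introduction}
\label{sec:introduction}

A binary code $\cC$ of length $n$ has \emph{locality} $r$ if, for every coordinate $i$, the $i$th symbol of a codeword is a fixed function of its symbols in a fixed set of at most $r$ other coordinates \cite{gopalan}. This set together with $i$ is the \emph{repair group} of $i$, and $\cC$ is called a locally repairable code (LRC). The code and the repair functions may be nonlinear, and the groups may overlap in any way. Throughout, $r$ is fixed, $w\defeq r+1$, and $n\to\infty$.

The simplest way to obtain locality is to cut the coordinates into disjoint groups of size $w$ and impose a parity check on each. Random subcodes of this code give the Gilbert--Varshamov type bound of \cite{cadambe,tamo}. Upper bounds on the rate for a given relative distance were obtained by shortening \cite{cadambe}, from coset leader graphs \cite{agarwal,abhmt}, and by packing arguments \cite{wang,roth}. The asymptotic bounds of \cite{agarwal,roth} need linear repair. Each comes in two versions, a stronger one for disjoint repair groups and a weaker one for general groups. This raises a basic question: can overlapping or nonlinear repair give better error correction than disjoint parity checks?

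An exact rate--distance trade-off is out of reach at present, since the case $r=1$ contains the classical problem for unrestricted codes. We study the other standard measure of error correction, the exponent of the decoding error probability on the binary symmetric channel BSC$(p)$, $0<p<1/2$. Let $P_e$ be the average probability that the transmitted codeword is missing from the decoder's list of at most $\ell$ codewords. Define
\[
E^{(\ell)}(R,r)\defeq\limsup_{n\to\infty}-\frac1n\ln\min P_e ,
\]
where the minimum is over all decoders and all codes of length $n$, locality $r$ and size at least $e^{nR}$. For $\ell=1$ this is the \emph{reliability function} of LRCs.

Without locality, the reliability function above the critical rate equals the sphere-packing exponent \cite{sgb,gallager}. The same theory covers codes with disjoint parity checks, because each group is then one use of a memoryless channel. A general LRC has no such block structure. For general LRCs, Mazumdar \cite{mazumdar} found the capacity on the erasure channel and gave upper and lower bounds on the capacity on the BSC. We are not aware of earlier work on their optimal error exponent.

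In this paper we prove that the sphere-packing exponent of disjoint parity checks is an upper bound for \emph{all} binary LRCs above the critical rate, and at all positive rates if $r\ge2$ and $p\ge0.04$. This gives the exact reliability function above the critical rate. Wherever the bound applies and is positive, we also show that overlap or nonlinearity on a positive fraction of the coordinates makes the exponent strictly smaller than the bound, unless the code has disjoint parity checks as well. We do not determine $E^{(1)}$ at or below the critical rate, and we prove no new bound on the minimum distance.

We use the change of measure form of the sphere-packing argument \cite{haroutunian,blahut}. The greedy ordering of repair groups comes from \cite{gopalan,cadambe}. Coordinates that lie in several groups were singled out in \cite{wang,roth}, where they are removed by shortening. We keep them, and give them independent noise. The noise on the other coordinates is then biased toward satisfying the repair equations. Our main estimate says that what a group loses by sharing coordinates is outweighed by the larger number of groups that sharing forces.

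Section~\ref{sec:main} states the results. Section~\ref{sec:method} constructs the test channels and reduces arbitrary repair functions to parity checks. Section~\ref{sec:overlap} treats overlapping parity checks. The last two subsections prove the two theorems.

\subsubsection*{Notations}
Logarithms are natural and rates are in nats. Bits are written as $\pm1$, so a parity is a product. For $T\subseteq[n]\defeq\{1,\dots,n\}$, $y_T$ is the restriction of $y$ to $T$, and $y^T\defeq\prod_{j\in T}y_j$. Relative entropy is $D(\cdot\|\cdot)$. The output distribution of BSC$(p)$ on input $x$ is $W_x$. We put $L\defeq\frac12\ln\frac{1-p}{p}$ and
\[
\phi(u)\defeq\frac{1+u}{2}\ln(1+u)+\frac{1-u}{2}\ln(1-u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)} .
\]

\section{Error exponent bounds for LRC}

\subsection{Main results}
\label{sec:main}

For $\rho\ge0$ let $z_\rho\defeq\tanh\frac{L}{1+\rho}$ and
\begin{align*}
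F(\rho)&\defeq\rho\ln2-(1+\rho)\ln\Big(p^{\frac1{1+\rho}}+(1-p)^{\frac1{1+\rho}}\Big),\\
\Gamma(\rho)&\defeq\ln\frac{(1+z_\rho^w)^{1+\rho}+(1-z_\rho^w)^{1+\rho}}{2},\\
E_0(\rho)&\defeq F(\rho)-\frac{\Gamma(\rho)}{w},\qquad
\Esp(R)\defeq\max_{\rho\ge0}\,[E_0(\rho)-\rho R].
\end{align*}
Here $F$ is Gallager's function for the BSC. A direct summation shows that $wE_0$ is Gallager's function for $w$ uses of the BSC with input uniform on the words of even parity. Hence $E_0$ is increasing and concave \cite[Thm.~5.6.3]{gallager}. It is also analytic, bounded and nonconstant. So $R_\rho\defeq E_0'(\rho)$ decreases strictly to $0$.

We call $R_1$ the \emph{critical rate}. The exponent $\Esp(R)$ is positive exactly when $R$ is below
\[
R_0=\phi(1-2p)-\frac1w\,\phi\big((1-2p)^w\big),
\]
which is the rate shown achievable in \cite{mazumdar}.

\begin{theorem}[Sphere-packing bound for LRC]\label{thm:main}
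Let $r\ge1$ and $0<p<1/2$. Suppose that
\begin{itemize}
\item[(a)] $R>R_1$, or
\item[(b)] $R>0$, $r\ge2$ and $p\ge0.04$.
\end{itemize}
Then every sequence of binary codes with locality $r$ and at least $e^{nR-o(n)}$ codewords, decoded on BSC$(p)$ with lists of size $e^{o(n)}$, satisfies
\[
P_e\ge e^{-n\Esp(R)-o(n)} .
\]
\end{theorem}

The matching lower bound on the exponent is classical. Treat each of $\lfloor n/w\rfloor$ disjoint even-parity blocks as one channel input, and make the remaining coordinates constant. Random coding with lists of size $\ell$ achieves the exponent $\max_{0\le\rho\le\ell}[E_0(\rho)-\rho R]$, and for $\ell=1$ linear codes suffice \cite[Thm.~5.6.2, Problem~5.20, Sec.~6.2]{gallager}. For $R\ge R_\ell$ this exponent equals $\Esp(R)$. We obtain the following.

\begin{corollary}[Reliability function of LRC]\label{cor:exact}
For every $r\ge1$ and $0<p<1/2$,
\[
E^{(1)}(R,r)=\Esp(R),\qquad R_1<R<R_0,
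\]
and linear codes with disjoint repair groups attain this exponent. If $r\ge2$ and $p\ge0.04$, then $E^{(\ell)}(R,r)=\Esp(R)$ for all $\ell\ge1$ and $R_\ell\le R<R_0$. In that case $\lim_{\ell\to\infty}E^{(\ell)}(R,r)=\Esp(R)$ for all $0<R<R_0$.
\end{corollary}

For example, $p=0.1$ and $r=2$ give $R_1\approx0.136$ and $R_0\approx0.322$. Just above $R_1$ the best exponent is about $0.082$, against $0.087$ without locality.

Our second theorem says that disjoint parity checks are also necessary.

\begin{theorem}[Optimal LRC have Disjoint Repair Groups]\label{thm:structure}
In the setting of Theorem~\ref{thm:main}, suppose that $R<R_0$ and $P_e\le e^{-n\Esp(R)+o(n)}$. Then all but $o(n)$ coordinates can be partitioned into sets of size $r+1$, on each of which all codewords have the same parity.
\end{theorem}

\subsection{The method of test channels}
\label{sec:method}

We construct one distribution $Q$ on the outputs and, for each codeword $x$, a test distribution $V_x$. If $D(V_x\|Q)$ is below $nR$, the decoder usually fails on outputs drawn from $V_x$. The true channel imitates $V_x$ with probability about $e^{-D(V_x\|W_x)}$. So we want both divergences to be small. Lemma~\ref{lem:change} will make this precise.

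\paragraph{Choice of repair groups.}
Enlarge each repair group to size exactly $w$. Repeatedly choose a coordinate not yet covered and take its repair group, until $[n]$ is covered. Then discard groups until the cover is minimal. We obtain groups $G_1,\dots,G_m$, belonging to coordinates $i_1,\dots,i_m$, such that $m\le n$ and
\begin{equation}\label{eq:order}
i_v\notin G_1\cup\dots\cup G_{v-1}\quad\text{for every }v .
\end{equation}
Call a coordinate \emph{private} if it lies in exactly one of these groups, and \emph{shared} otherwise. Write $G_v=U_v\sqcup S_v$ for the private and shared parts. Let $a_v\defeq|U_v|$ and $t_v\defeq a_v/w$. Minimality gives $a_v\ge1$. There are at most $\sum_v(w-a_v)/2$ shared coordinates, so
\begin{equation}\label{eq:count}
\sum_v t_v\;\le\;\frac nw\;\le\;\sum_v\frac{1+t_v}{2}.
\end{equation}
Let $H$ be the set of coordinates that lie in more than $\sqrt n$ of the groups. These coordinates are shared, and $|H|\le w\sqrt n$.

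\paragraph{A substitute for a parity check.}
Let $f_v:\{\pm1\}^{G_v}\to\{\pm1\}$ be the product of $x_{i_v}$ and its repair function, the latter extended arbitrarily to all inputs. Then $f_v=1$ on $\cC$, and $f_v$ is odd in $x_{i_v}$. Write $f_v(x)=\sum_{T\subseteq G_v}\hat f_v(T)x^T$. Given numbers $\zeta_j\in(0,1]$, $j\in[n]$, define
\begin{equation}\label{eq:xi}
\xi_v(y)\defeq\sum_{T\subseteq G_v}\hat f_v(T)\,y^T\,\zeta^{G_v\setminus T}.
\end{equation}
Up to scaling, this is the usual unbiased estimator of $f_v$ from noisy inputs.

\begin{lemma}\label{lem:xi}
The function $\xi_v$ is odd in $y_{i_v}$, and $|\xi_v|\le1$. If $x\in\cC$ and the $y_j$ are independent with means $\zeta_jx_j$, then
\[
\big|\E[\xi_v\mid y_{S_v}]\big|\le\zeta^{U_v},\qquad \E\,\xi_v=\zeta^{G_v}.
\]
\end{lemma}

\begin{proof}
Every $T$ with $\hat f_v(T)\ne0$ contains $i_v$, so $\xi_v$ is odd in $y_{i_v}$. Let $N_j$ be independent signs with means $\zeta_j$. Comparing monomials, with products of vectors taken coordinatewise, we get
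\[
\xi_v(y)=\E_N\big[N^{G_v}f_v(yN)\big],\qquad
\E[\xi_v\mid y_{S_v}]=\zeta^{U_v}\,\E_N\big[N^{S_v}f_v(x_{U_v},y_{S_v}N_{S_v})\big].
\]
This gives both bounds. Finally, \eqref{eq:xi} gives $\E\,\xi_v=\zeta^{G_v}f_v(x)=\zeta^{G_v}$.
\end{proof}

\paragraph{The distributions $Q$ and $V_x$.}
In case (a) of Theorem~\ref{thm:main}, let $\rho_*=1$. In case (b), fix any $\rho_*\ge1$ with $R_{\rho_*}<R$. Define
\[
\bar E(\rho)\defeq\begin{cases}E_0(\rho),&\rho\le\rho_*,\\ E_0(\rho_*)+(\rho-\rho_*)R_{\rho_*},&\rho\ge\rho_*.\end{cases}
\]
Since $R_{\rho_*}<R$, we can fix $\rho_{\max}>\rho_*$ with $\bar E(\rho_{\max})<\rho_{\max}R$.

The construction has a parameter $\rho\in[0,\rho_{\max}]$. Put $\lambda\defeq\rho/(1+\rho)$ and $\bar\rho\defeq\min(\rho,\rho_*)$. In \eqref{eq:xi} take
\[
\zeta_j=\begin{cases}z_\rho,&j\text{ private},\\ z_{\bar\rho},&j\text{ shared},\ j\notin H,\\ 1,&j\in H.\end{cases}
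\]
Each group gets a weight $b_v=\tanh B_v$ with $0<B_v\le L$. The number $B_v$ is specified in \eqref{eq:B} below. It depends only on $a_v$ and $\bar\rho$, and it is continuous in $\bar\rho$. Let
\[
Q(y)\defeq2^{-n}\prod_{v}\big(1+b_v\xi_v(y)\big).
\]
This is a probability distribution. Indeed, by \eqref{eq:order} and Lemma~\ref{lem:xi}, averaging over $y_{i_m},y_{i_{m-1}},\dots$ in turn removes the factors one at a time. For $x\in\cC$ let
\[
V_x(y)\defeq\prod_{j}\frac{1+\zeta_jx_jy_j}{2}\;\prod_v\frac{(1+b_v\xi_v(y))^\lambda}{Z_v(y_{S_v})},
\]
where $Z_v(y_{S_v})$ is the mean of $(1+b_v\xi_v)^\lambda$ over independent $y_j$, $j\in U_v$, with means $\zeta_jx_j$. Under $V_x$ the shared outputs are independent with means $\zeta_jx_j$. Given them, the blocks $y_{U_v}$ are independent, and the law of $y_{U_v}$ depends only on $y_{S_v}$. Write
\[
D_x(\rho)\defeq D(V_x\|W_x),\qquad I_x(\rho)\defeq D(V_x\|Q).
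\]

The probability $(1+z_\rho x_jy_j)/2$ is proportional to the channel's transition probability raised to the power $1/(1+\rho)$. Also $(1+\rho)\lambda=\rho$. Therefore
\begin{equation}\label{eq:identity}
\ln\frac{V_x}{W_x}+\rho\ln\frac{V_x}{Q}=\sum_jc_j(x_jy_j)-(1+\rho)\sum_v\ln Z_v(y_{S_v}),
\end{equation}
where
\[
c_j(\eta)=(1+\rho)\ln\frac{1+\zeta_j\eta}{2}-\ln\frac{1+(1-2p)\eta}{2}+\rho\ln2
\]
equals the constant $F(\rho)$ whenever $\zeta_j=z_\rho$. In particular, \eqref{eq:identity} depends only on the shared outputs.

\paragraph{Reduction to parity checks.}
The \emph{parity model} is the same construction, with the same groups and weights, and with three changes: $f_v(x)=x^{G_v}$ for all $v$; the transmitted word is $(1,\dots,1)$; and $\zeta_j=z_{\bar\rho}$ on $H$ as well. We mark its quantities with a circle. In this model $\xi_v(y)=y^{G_v}$ for every $\rho$.

\begin{lemma}\label{lem:reduce}
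Uniformly in $x\in\cC$ and $\rho\in[0,\rho_{\max}]$,
\[
D_x(\rho)+\rho I_x(\rho)=D^\circ(\rho)+\rho I^\circ(\rho)-\sum_v\Delta_v+O(\sqrt n),
\]
where $\Delta_v\defeq(1+\rho)(\E\ln Z_v-\E\ln Z_v^\circ)\ge0$. If $\rho>0$, $a_v=w$ and $f_v\ne\pm x^{G_v}$, then $\Delta_v>0$.
\end{lemma}

\begin{proof}
Take expectations in \eqref{eq:identity}. The terms $\E c_j$ agree in the two models except on $H$. This proves the identity.

Put $\Theta=\lambda B_v$ and $\beta=z_\rho^{a_v}$. The concave function $\xi\mapsto(1+b_v\xi)^\lambda$ lies above its chord on $[-1,1]$. Since $1\pm b_v=e^{\pm B_v}/\cosh B_v$, this reads
\begin{equation}\label{eq:chord}
(1+b_v\xi)^\lambda\ge\frac{\cosh\Theta+\xi\sinh\Theta}{(\cosh B_v)^\lambda}.
\end{equation}
So $Z_v\ge(\cosh\Theta+M\sinh\Theta)/(\cosh B_v)^\lambda$, where $M$ is the conditional mean in Lemma~\ref{lem:xi}. That lemma gives $|M|\le\beta$ and $\E M\ge\beta z_{\bar\rho}^{\,w-a_v}$. The function $M\mapsto\ln(\cosh\Theta+M\sinh\Theta)$ is concave and nondecreasing. Bounding it below by its chord on $[-\beta,\beta]$ gives
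\begin{equation}\label{eq:Z}
\E\ln Z_v\ge\E\ln(\cosh\Theta+\beta\sigma\sinh\Theta)-\lambda\ln\cosh B_v=\E\ln Z_v^\circ .
\end{equation}
Here $\sigma$ is a sign with mean $z_{\bar\rho}^{\,w-a_v}$; in the parity model it is $y^{S_v}$.

Now let $a_v=w$ and $f_v\ne\pm x^{G_v}$. By \eqref{eq:xi} and Parseval's identity, the mean of $\xi_v^2$ over uniform $y$ is less than $1$. So $|\xi_v(y)|<1$ for some $y$, and \eqref{eq:chord} is strict there when $\rho>0$. Every value of $y_{G_v}$ has positive probability, so $\Delta_v>0$.
\end{proof}

\subsection{Test channels for overlapping parity checks}
\label{sec:overlap}

We now choose the weights and evaluate the parity model. Fix $0<\rho\le\rho_*$, so that $\bar\rho=\rho$, and consider a group with $a$ private coordinates. Abbreviate
\[
z=z_\rho,\quad u=z^w,\quad A=\artanh u,\quad t=\frac aw,\quad \beta=u^t,\quad s=\frac{1-\beta^2}{1-u^2},\quad d=1-s .
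\]
Since $1-u^{2t}$ is concave in $t$, we have $t\le s\le1$. Let $\sigma$ be a sign with mean $u/\beta$. For $\Theta\ge0$ define
\begin{align*}
J_a(\Theta)&\defeq\E\ln(\cosh\Theta+\beta\sigma\sinh\Theta)-u\Theta,\\
K_a(\Theta)&\defeq\Theta J_a'(\Theta)-J_a(\Theta)=\int_0^\Theta\tau J_a''(\tau)\,\mathrm{d}\tau .
\end{align*}
We drop the subscript when $a=w$. Thus $J(\Theta)=\ln\cosh(A+\Theta)-\ln\cosh A-u\Theta$. Using $\phi(u)=uA-\ln\cosh A$, we have
\begin{equation}\label{eq:Gamma}
\Gamma(\rho)=\ln\cosh((1+\rho)A)-(1+\rho)\ln\cosh A=\rho\phi(u)+J(\rho A).
\end{equation}

We need two facts about these functions. First, by Jensen's inequality,
\[
J_a''(\Theta)=\E\frac{1-\beta^2}{(\cosh\Theta+\beta\sigma\sinh\Theta)^2}\ge\frac{1-\beta^2}{(\cosh\Theta+u\sinh\Theta)^2}=sJ''(\Theta).
\]
As $J_a(0)=J_a'(0)=0$, it follows that
\begin{equation}\label{eq:JK}
J_a\ge sJ,\qquad K_a\ge sK\ge tK .
\end{equation}
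Second, $\sqrt J$ is concave on $[0,\infty)$. Indeed, $J''(\Theta)=\cosh^{-2}(A+\Theta)$ is decreasing. So $(J')^2-2JJ''$, which vanishes at $0$, has derivative $-2JJ'''\ge0$.

The weight of the group is
\begin{equation}\label{eq:B}
B\defeq A+X,\quad\text{where }X\in[0,\rho A]\text{ solves }\sqrt{J(X)}=\frac{s}{1+\rho d}\sqrt{J(\rho A)} .
\end{equation}
At $\rho=0$ we take $B=A$. Then $B$ is continuous in $\rho$, and $0<B\le(1+\rho)A\le(1+\rho)\artanh z=L$, as required.

Define the \emph{gain} of the group as $\Gamma_a\defeq(1+\rho)\E\ln Z^\circ$. By \eqref{eq:Z} and the identity $uB-\ln\cosh B=\phi(u)-J(X)$,
\begin{equation}\label{eq:gain}
\Gamma_a=\rho\phi(u)+(1+\rho)J_a(\lambda B)-\rho J(X).
\end{equation}
For $a=w$ we have $X=\lambda B=\rho A$, so $\Gamma_w=\Gamma(\rho)$. The next lemma is the main estimate. The factor $(1+t)/2$ in it is the one that appears in \eqref{eq:count}.

\begin{lemma}\label{lem:gain}
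If $0<\rho\le\rho_*$ and $1\le a<w$, then $\Gamma_a>\frac{1+t}{2}\,\Gamma(\rho)$.
\end{lemma}

\begin{proof}
We have $\lambda B=(1-\lambda)\rho A+\lambda X$. Concavity of $\sqrt J$ and \eqref{eq:B} give
\[
\sqrt{J(\lambda B)}\ge\frac1{1+\rho}\Big(1+\frac{\rho s}{1+\rho d}\Big)\sqrt{J(\rho A)}=\frac{\sqrt{J(\rho A)}}{1+\rho d}.
\]
Insert this and \eqref{eq:JK} into \eqref{eq:gain}:
\[
\Gamma_a\ge\rho\phi(u)+\frac{(1+\rho)s-\rho s^2}{(1+\rho d)^2}J(\rho A)=\rho\phi(u)+\frac{s}{1+\rho d}J(\rho A).
\]
By \eqref{eq:Gamma}, therefore,
\begin{equation}\label{eq:loss}
1-\frac{\Gamma_a}{\Gamma(\rho)}\le\frac{(1+\rho)d}{1+\rho d}\cdot\frac{J(\rho A)}{J(\rho A)+\rho\phi(u)} .
\end{equation}
We show that the right side is less than $(1-t)/2$.

\medskip\noindent\emph{Case $\rho\le1$.}
By convexity $J(\rho A)\le\rho J(A)$. Also $J(A)+\phi(u)=\ln(1+u^2)$. So the second factor in \eqref{eq:loss} is at most $1-\phi(u)/\ln(1+u^2)$. The series for $\phi$ gives $\phi(u)\ge u^2(6+u^2)/12$. Differentiation shows that $\ln(1+\tau)\le\tau(6+\tau)/(6+4\tau)$ for $\tau\ge0$. Hence the second factor is at most $\frac12-\frac{u^2}{3}$.

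The first factor increases with $\rho$, so it is at most $2d/(1+d)$. Put $\Lambda=\ln(1/u)$ and $g(\tau)=\sinh(\tau)/\tau$, and let
\[
\mu\defeq u\,g(\Lambda)=\int_0^1u^{2\tau}\,\mathrm{d}\tau\le\frac{1+4u+u^2}{6}.
\]
The inequality is Simpson's rule, which overestimates when the fourth derivative is positive. Since $g\ge1$ and $g$ is increasing,
\[
\frac{d}{1-d}=\frac{u^{2t}-u^2}{1-u^{2t}}=\frac{1-t}{t}\cdot\frac{u\,g((1-t)\Lambda)}{g(t\Lambda)}\le\frac{1-t}{t}\,\mu .
\]
It follows that
\[
\frac{2d}{1+d}\le\frac{2\mu(1-t)}{t+2\mu(1-t)}\le(1-t)\max(1,2\mu).
\]
So the right side of \eqref{eq:loss} is at most
\[
\frac{1-t}{2}\,\max\Big\{1-\frac{2u^2}{3},\ \frac{(1+4u+u^2)(3-2u^2)}{9}\Big\}.
\]
The maximum is less than $1$, because
\[
(1+4u+u^2)(3-2u^2)=3+(12u-8u^3)+(u^2-2u^4)\le3+4\sqrt2+\tfrac18<9 .
\]

\medskip\noindent\emph{Case $\rho>1$.}
This arises only under (b). So $w\ge3$ and $L^2\le(\frac12\ln24)^2<8/3$. Comparing power series gives $\sinh^2\tau\le\tau^2/(1-\tau^2/3)$ for $\tau^2<3$, that is, $\coth^2\tau\ge\tau^{-2}+2/3$. Thus
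\[
z^{-2}\ge\tfrac38(1+\rho)^2+\tfrac23=2\rho+\tfrac38\big(\rho-\tfrac53\big)^2\ge2\rho .
\]
In particular $z^2\le\rho z^2\le1/2$.

Next, $J''\le1-u^2$ and $A\le\sinh A=u/\sqrt{1-u^2}$. So $J(\rho A)\le\rho^2u^2/2\le\rho^2\phi(u)$, and the right side of \eqref{eq:loss} is at most $\rho d/(1+\rho d)$. It remains to check that
\[
\rho d<\frac{1-t}{1+t}=\frac{w-a}{w+a}.
\]
We have $\rho d<\rho z^{2a}\le2^{-a}$. This suffices for $a=1$, since $w\ge3$. It suffices for $a\ge3$, since $2^a\ge2a+1$. It also suffices for $a=2$ when $w\ge4$. If $a=2$ and $w=3$, then $\rho d=\rho z^4/(1+z^2+z^4)\le1/6<1/5$.
\end{proof}

\begin{lemma}\label{lem:parity}
For all $\rho\in[0,\rho_{\max}]$ we have $D^\circ(\rho)+\rho I^\circ(\rho)\le n\bar E(\rho)$. For $0<\rho\le\rho_*$, more precisely,
\begin{equation}\label{eq:lagr}
D^\circ(\rho)+\rho I^\circ(\rho)\le nE_0(\rho)-\sum_v\Big(\Gamma_{a_v}-\frac{1+t_v}{2}\,\Gamma(\rho)\Big).
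\end{equation}
\end{lemma}

\begin{proof}
At $\rho=0$ both sides of the first claim vanish. For $0<\rho\le\rho_*$, \eqref{eq:identity} gives $D^\circ+\rho I^\circ=nF(\rho)-\sum_v\Gamma_{a_v}$. Since $\Gamma(\rho)\ge0$, the right inequality of \eqref{eq:count} yields \eqref{eq:lagr}. The sum in \eqref{eq:lagr} is nonnegative by Lemma~\ref{lem:gain}.

To go past $\rho_*$, we first prove that
\begin{equation}\label{eq:slope}
I^\circ(\rho)\le nR_\rho\qquad(0<\rho\le\rho_*).
\end{equation}
Expectations below are under $V^\circ$. Consider one group $G$, and put $\Theta=\lambda B\le\rho A$ and $\theta=\tanh\Theta$. Then $\E\,y^G=u+J_a'(\Theta)$, so
\[
\E\ln\frac{(1+by^G)^\lambda}{Z^\circ}=K_a(\Theta),\qquad
\rho\,\E\ln(1+by^G)=(1+\rho)K_a(\Theta)+\Gamma_a .
\]
A shared output has mean $z$. For a private output, Jensen's inequality gives
\[
\E\,y_j-z=\Big(\frac1z-z\Big)\E\frac{\theta\beta\sigma}{1+\theta\beta\sigma}\le\Big(\frac1z-z\Big)\frac{\theta u}{1+\theta u}.
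\]
Also $\ln(1+zy_j)=\phi(z)+(y_j-z)\artanh z$. Substitute these into $I^\circ=\E\ln(V^\circ/Q^\circ)$ and use $K_a\ge tK$. With $\Theta_v=\lambda B_v$, we get
\begin{equation}\label{eq:I}
I^\circ(\rho)\le n\phi(z)+\sum_v\Big(t_vY(\Theta_v)-\frac{\Gamma_{a_v}}{\rho}\Big),
\end{equation}
where
\[
Y(\Theta)\defeq w\Big(\frac1z-z\Big)\artanh z\cdot\frac{u\tanh\Theta}{1+u\tanh\Theta}-\frac{K(\Theta)}{\rho}.
\]
We have $Y(0)=0$ and
\[
Y'(\Theta)=\frac{wu(1-z^2)\frac{\artanh z}{z}-(1-u^2)\frac{\Theta}{\rho}}{(\cosh\Theta+u\sinh\Theta)^2}.
\]
This is nonnegative for $\Theta\le\rho A$, because $1-u^2\le w(1-z^2)$ and $A/u\le(\artanh z)/z$. Hence $0\le Y(\Theta_v)\le Y(\rho A)$. Now \eqref{eq:I}, Lemma~\ref{lem:gain} and both inequalities of \eqref{eq:count} give
\[
\frac{I^\circ(\rho)}{n}\le\phi(z)-\frac1w\Big(\frac{\Gamma(\rho)}{\rho}-Y(\rho A)\Big).
\]
The right side is $E_0'(\rho)$. To see this, note that $F'(\rho)=\phi(z)$, and differentiate the middle expression in \eqref{eq:Gamma}. Its partial derivative in $\rho$ is $(\Gamma(\rho)+K(\rho A))/\rho$. Its partial derivative in $A$ is $(1+\rho)(1-u^2)\theta/(1+\theta u)$, with $\theta=\tanh\rho A$. Finally,
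\[
\frac{\mathrm{d}A}{\mathrm{d}\rho}=-\frac{wu\,(1/z-z)\artanh z}{(1+\rho)(1-u^2)} .
\]
So $\Gamma'(\rho)=\Gamma(\rho)/\rho-Y(\rho A)$, which proves \eqref{eq:slope}.

Now let $\rho\ge\rho_*$. In this range neither $Q^\circ$ nor the law of the shared outputs changes with $\rho$. Let $V^\circ_\rho$ and $V^\circ_{\rho_*}$ be the test distributions at the two parameters. The expression \eqref{eq:identity} at $\rho$ depends only on the shared outputs, so it has the same mean under both. Therefore
\begin{align*}
D^\circ(\rho)+\rho I^\circ(\rho)&=D^\circ(\rho_*)+\rho I^\circ(\rho_*)-(1+\rho)D(V^\circ_{\rho_*}\|V^\circ_\rho)\\
&\le nE_0(\rho_*)+(\rho-\rho_*)\,nR_{\rho_*},
\end{align*}
by \eqref{eq:lagr} and \eqref{eq:slope} at $\rho_*$.
\end{proof}

\subsection{Upper bound for all LRCs: proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

The next lemma turns a bound on the divergences into a bound on the error probability. The parameter $\rho$ is chosen separately for each codeword.

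\begin{lemma}\label{lem:change}
Consider codes and decoders as in Theorem~\ref{thm:main}. Let $\Phi\le\bar E$ be a function such that
\[
D_x(\rho)+\rho I_x(\rho)\le n\Phi(\rho)+o(n)
\]
uniformly in $x\in\cC$ and $\rho\in[0,\rho_{\max}]$. Then
\[
\limsup_{n\to\infty}-\frac1n\ln P_e\le\sup_{0\le\rho\le\rho_{\max}}[\Phi(\rho)-\rho R].
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ with $\bar E(\rho_{\max})<\rho_{\max}(R-\epsilon)$. Since $D_x\ge0$, we have $I_x(\rho_{\max})\le n(R-\epsilon)$ for large $n$.

Assign each coordinate to one group containing it. Then, on the support of $V_x$, each of $\ln(V_x/W_x)$ and $\ln(V_x/Q)$ is a sum of $m\le n$ uniformly bounded terms, the $v$th being a function of $y_{G_v}$. This has two consequences.

First, two terms are independent under $V_x$ unless their groups meet outside $H$. Each group meets at most $w\sqrt n$ others in this way, so both sums have variance $O(n^{3/2})$. By Chebyshev's inequality, with $V_x$-probability $1-o(1)$,
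\begin{equation}\label{eq:typical}
\ln\frac{V_x(y)}{W_x(y)}\le D_x(\rho)+n^{4/5},\qquad \ln\frac{V_x(y)}{Q(y)}\le I_x(\rho)+n^{4/5}.
\end{equation}

Second, the mean of each term is one of finitely many continuous functions of $\rho$, and this list of functions does not depend on $n$ or $x$. So there is a fixed grid $0=\rho^{(1)}<\dots<\rho^{(k)}=\rho_{\max}$ such that $I_x$ changes by at most $\epsilon n$ between consecutive points.

Let $\rho(x)$ be the first grid point at which $I_x\le n(R-\epsilon)$. Either $\rho(x)=0$, or $I_x(\rho(x))\ge n(R-2\epsilon)$. In both cases
\begin{equation}\label{eq:Dbound}
D_x(\rho(x))\le n\big[\Phi(\rho(x))-\rho(x)(R-2\epsilon)\big]+o(n).
\end{equation}

We may assume that the decoder is deterministic. Let $\cD_x$ be the set of outputs whose list contains $x$, and let $\ell$ be the list size. At least half of the codewords have $W_x(\cD_x^c)\le2P_e$. Among these, at least $|\cC|/(2k)$ have the same value of $\rho(x)$, and hence the same $Q$. Since $\sum_xQ(\cD_x)\le\ell$, one of them satisfies
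\[
Q(\cD_x)\le\frac{2k\ell}{|\cC|}\le e^{-nR+o(n)} .
\]
Fix this $x$ and take $\rho=\rho(x)$. The second inequality of \eqref{eq:typical} gives
\[
V_x(\cD_x)\le o(1)+e^{n(R-\epsilon)+o(n)}Q(\cD_x)=o(1).
\]
The first inequality of \eqref{eq:typical} then gives
\[
2P_e\ge W_x(\cD_x^c)\ge(1-o(1))\,e^{-D_x(\rho)-n^{4/5}} .
\]
Apply \eqref{eq:Dbound} and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:parity}, we may take $\Phi=\bar E$ in Lemma~\ref{lem:change}. Since $R_{\rho_*}<R$, the function $\bar E(\rho)-\rho R$ decreases for $\rho\ge\rho_*$. On $[0,\rho_*]$ it equals $E_0(\rho)-\rho R$, which is at most $\Esp(R)$.
\end{proof}

\subsection{Necessity of disjoint repair groups: proof of Theorem~\ref{thm:structure}}
\label{sec:proofstructure}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Call a group $G_v$ \emph{good} if $a_v=w$ and $f_v=\pm x^{G_v}$, and \emph{bad} otherwise. The good groups are pairwise disjoint, and on each of them all codewords have the same parity. The groups cover $[n]$, so it suffices to show that only $o(n)$ of them are bad.

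Suppose instead that, for some $\delta>0$, at least $\delta n$ groups are bad along a subsequence. Let $0<\rho\le\rho_*$. A bad group with $a_v<w$ contributes a positive term to the sum in \eqref{eq:lagr}, by Lemma~\ref{lem:gain}. A bad group with $a_v=w$ has $\Delta_v>0$, by Lemma~\ref{lem:reduce}. Each of these amounts is one of finitely many positive continuous functions on $(0,\rho_*]$. Let $\kappa(\rho)$ be their minimum, and put $\kappa(\rho)=0$ for $\rho=0$ and for $\rho>\rho_*$. By Lemmas~\ref{lem:reduce} and~\ref{lem:parity}, we may apply Lemma~\ref{lem:change} along the subsequence with $\Phi=\bar E-\delta\kappa$.

Now $R_{\rho_*}<R<R_0$, and $E_0$ is strictly concave. So the continuous function $\bar E(\rho)-\rho R$ attains its maximum $\Esp(R)$ at a single point, which lies in $(0,\rho_*)$. Near that point $\kappa$ is bounded away from zero. Hence
\[
\sup_{0\le\rho\le\rho_{\max}}\big[\bar E(\rho)-\delta\kappa(\rho)-\rho R\big]<\Esp(R).
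\]
By Lemma~\ref{lem:change}, this contradicts $P_e\le e^{-n\Esp(R)+o(n)}$.
\end{proof}

\end{document}
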